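# Tight Optimality Gaps for Resource-Constrained LLM Inference with Similarity Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge server that runs a large language model (LLM) under a resource budget can answer a prompt with the cached output of a similar prompt. The optimality gap that Wang et al. proved for this problem has a cache term and a cost-regression term, both of which persist as the horizon $T$ grows. We determine how small the gap can be. We assume i.i.d. requests, a known horizon, bounded distances and input lengths, and bounded costs whose mean depends only on the length. Our algorithms never spend more than the budget accrued so far. The regression term is replaced by a noise term, which is zero whenever the cost is a function of the length. In that case, three rules for a cache of size $K$ give the following results. For uniform embeddings in $[-R,R]^d$ and large $K$ and $T$, the optimal worst-case gap to an offline policy with the same cache size is $\Theta(RK^{-1/d}/\sqrt d)$. For the same embeddings, $d\ge7$ and any fixed $K$, the gap to the best stationary policy vanishes at rate $T^{-2/d}$, which cannot be improved for $K=1$. For arbitrary embedding distributions, the minimax gap to an offline policy that has $k\le K$ entries and also never overspends is of order $k/K+\sqrt{k/T}$, up to logarithmic factors, once $T/k$ exceeds a constant. This last bound does not depend on the dimension.

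**Index Terms**—Large language models, lower bounds, mobile edge computing, similarity caching, stochastic optimization

## 1 Introduction

LLM inference is expensive, and an edge server may be unable to afford it for every request. A similarity cache offers a cheap alternative. It returns the stored answer to a nearby prompt, at a loss measured by the distance between the two embeddings. The server must decide which requests deserve an LLM call and which answers to keep.

Wang, Perazzone, Liu and Chan [1] formulated this task as a stochastic optimization problem with a time-averaged budget. For i.i.d. embeddings that are uniform in a $d$-dimensional hypercube, their main result [1, Theorem 3] bounds the gap to the best stationary policy by

$$O\left(\frac1V+\sqrt{h^*}+\frac V{\sqrt T}+\frac{VK}T+\Big(\frac{\log K}K\Big)^{1/d}\right),\tag{1}$$

with constraint violation $O(V/T)$. Here $V$ is a control parameter and $h^*$ is the mean squared error of the best linear cost predictor. Two terms of (1) do not decrease with $T$, and the others together decrease no faster than $T^{-1/4}$. This leads to the following question:

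*Which parts of the optimality gap are unavoidable, and what can be guaranteed when the embedding distribution is arbitrary?*

The main contributions are as follows. All of them concern i.i.d. requests under Assumption 1 in Section 5.

1) We obtain zero constraint violation at every time. We replace $\sqrt{h^*}$ by the cost noise $\sigma\le\sqrt{h^*}$, which is zero for any deterministic cost function, linear or not. The remaining items are stated for $\sigma=0$.
2) In the hypercube model of [1], for large $K$, we reduce the cache term by a factor of order $d(\log K)^{1/d}$. The bound also holds against a policy that knows all future requests, and against that policy it is tight up to an absolute constant (Theorems 2 and 5a).
3) Against the stationary benchmark of [1], we remove the cache term for every fixed $K$ when $d\ge3$. This holds for all densities on the hypercube that are bounded above and below. For $d\ge7$ the rate is $T^{-2/d}$, with a matching lower bound for $K=1$ (Theorems 3 and 5b).
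4) For arbitrary distributions in a bounded metric space, we give an efficient rule that comes within $\tilde O(k/K+\sqrt{k/T})$ of any offline policy that has $k\le K$ entries and respects the budget at every time. A lower bound matches this up to logarithms when $T/k$ is large enough (Theorems 4 and 5c).

Section 2 discusses earlier work and Section 3 gives the model. Section 4 presents the algorithm, Section 5 analyzes it, and Section 6 concludes. Longer proofs are in the appendices.

## 2 Related Work

The closest work is [1], which builds on Lyapunov optimization [3]. Its arXiv version [2] compares with an offline policy and reports a gap whose floor shrinks with $K$ for coverable inputs. It also reserves half of the cache for unbiased samples, a design that we adopt. That version considers randomly ordered inputs, whereas we keep the i.i.d. model of [1].

Similarity caching has been analyzed for adversarial and stochastic requests [4], [5]. For LLMs, Liu et al. [6] and Atalar et al. [7] prove sublinear regret against an approximation of the best fixed cache, for finite and continuous query spaces respectively. They add the serving cost to the loss instead of imposing a budget, and they may fetch answers to prompts other than the current one.

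Comparison with an offline policy that has a smaller cache goes back to Sleator and Tarjan [8]. Their ratio $K/(K-k+1)$ gives an excess of order $k/K$ for exact paging. It relies on the fact that a fetched page serves the same requests as the offline copy of that page, which fails for similarity caching. Offline caching has also been bounded by charging for the time that items occupy the cache [10], [11]. We combine such a charge with Kingman's inequality [12].

In summary, to our knowledge no earlier work gives matching bounds for the budgeted problem, or a dimension-free guarantee against its offline optimum.

## 3 System Model

### 3.1 Motivation

**The Existing Cache Term Is as Large as the Objective.** In the hypercube, a server that caches $K$ random inputs and never calls the LLM again has loss $O(R\sqrt d\,K^{-1/d})$ (Appendix B). A gap of this order cannot separate good policies from poor ones.

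**Some Inputs Are Far More Useful Than Others.** Suppose that most inputs are at mutual distance $D$, while one rare input is at distance $D/2$ from all of them. We call such an input a *hub*. A random sample usually misses it, so a general guarantee requires recognizing hubs when they arrive.

### 3.2 System Model

In slot $t\in\{1,\dots,T\}$, a request $\xi_t=(p_t,\ell_t,g_t)$ arrives, with embedding $p_t$, length $\ell_t$ and cost $g_t\in[G_0,G_1]$. The distance $\rho$ between embeddings is at most $D$. The cache $\mathcal C_t$ starts empty and holds at most $K$ embeddings with their outputs. Let $f(p,\mathcal C):=\min_{x\in\mathcal C}\rho(p,x)$ and $f(p,\emptyset):=D$.

After seeing $(p_t,\ell_t)$, the server either uses the cache ($\mathbb 1_t=0$) and loses $f(p_t,\mathcal C_t)$, or queries the LLM ($\mathbb 1_t=1$). A query has no loss, consumes and reveals $g_t$, and allows $p_t$ to be inserted. No other insertion is possible, and evictions are free.

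### 3.3 Problem Formulation

The problem of [1] is

$$\textbf{P1:}\quad\min\ y:=\frac1T\sum_{t=1}^T\mathbb E[(1-\mathbb 1_t)f(p_t,\mathcal C_t)]\quad\text{s.t.}\quad\frac1T\sum_{t=1}^T\mathbb E[\mathbb 1_tg_t]\le\bar g.\tag{2}$$

We also consider the stronger *anytime* constraint

$$\sum_{s\le t}\mathbb 1_sg_s\le\bar g\,t\quad\text{for all }t\le T,\text{ almost surely.}\tag{3}$$

We use three benchmarks. Each knows the distribution and sees $g_t$ before deciding.

- $y_{\rm st}$ is the infimum in **P1** over stationary policies that are given a fixed cache of $K$ arbitrary points for free. This is the benchmark of [1].
- $y_{\rm off}(k)$ is the infimum in **P1** over offline policies with cache size $k$. They know all requests in advance and follow the insertion rule above.
- $y_{\rm any}(k)$ is the infimum over the offline policies that also satisfy (3).

**Challenges.** The cache of an offline policy is correlated with future requests, so it cannot be analyzed one slot at a time. In addition, an online policy must judge each input on arrival, since a discarded input may never return.

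## 4 New Algorithm for Online Decisions

The algorithm knows $T,D,G_0,G_1$ and the maximum length $\ell_{\max}$. Put $\kappa:=G_1/G_0$ and $\Lambda:=D/G_0$. A *controller* spends the budget, while a *cache rule* makes at most $N$ additional *forced* queries.

### 4.1 Main Concepts

#### 4.1.1 Estimated Resource Cost

If the controller has made $j\ge1$ queries of length $\ell$ before slot $t$, with average cost $\bar c$, it uses

$$\hat c_t(\ell):=\max\{G_0,\ \bar c-G_1\sqrt{(\ln T)/j}\}.$$

If $j=0$, it uses $\hat c_t(\ell):=G_0$.

#### 4.1.2 Virtual Queue

Let $V:=G_1\sqrt T/\Lambda$ and $\bar Q:=G_1(\sqrt T+1)$. With $\lambda_t:=Q_t/V$, the controller's decision $J_t$ and its queue follow

$$J_t:=\mathbf 1\{f(p_t,\mathcal C_t)>\lambda_t\hat c_t(\ell_t)\},\qquad Q_{t+1}:=\max\{0,Q_t+J_tg_t-\bar g\}.\tag{4}$$

This is the drift-plus-penalty rule of [1]. However, the queue starts at $\bar Q$ instead of zero.

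### 4.2 Key Steps

#### 4.2.1 Overall Procedure

> **Algorithm 1: Online decisions under an anytime budget**
> 1. Make no query in the first $\lceil\kappa N\rceil$ slots.
> 2. Run the warm-up of the cache rule. Let $t_0$ be its last slot, and set $Q_{t_0+1}\leftarrow\bar Q$.
> 3. In each slot $t>t_0$, query the LLM if $J_t=1$ or the cache rule admits $p_t$. Update the queue, the cost estimates and the cache.

Only the cache rule changes the cache.

#### 4.2.2 Cache Update

**Rule A (sampling).** The warm-up queries and caches $K$ consecutive inputs. The cache is then frozen. Here $N=K$.

**Rule B (tracking, in $\mathbb R^d$).** Let $W:=(Kd+\ell_{\max})\ln T$ and $n:=\lceil T^{2/3}W^{1/3}\rceil$. The warm-up queries $n$ consecutive inputs, indexed here by $i$, and records the average cost $\tilde c(\ell)$ of each observed length. It then chooses targets $\hat{\mathcal C}=\{x_1,\dots,x_K\}$ in the convex hull of these inputs to minimize

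$$\hat Y(\mathcal C):=\max_{0\le\lambda\le\Lambda}\Big\{\frac1n\sum_{i=1}^n\min\{f(p_i,\mathcal C),\lambda\tilde c(\ell_i)\}-\lambda\bar g\Big\}.$$

Each target has one cache entry, first filled by the input in slot $t_0+1$. An occupant at distance $r>D/T$ from its target is replaced when an input arrives at distance less than $r/2$ from that target. Thus $N=n+K(1+\lceil\log_2T\rceil)$ suffices.

**Rule C (samples and hubs, $K\ge2$).** Let

$$m:=\lfloor K/2\rfloor,\qquad\epsilon:=\frac1{12\ln T},\qquad\tau:=\lceil48\ln^2T\rceil,\qquad n:=m\tau.$$

The warm-up queries and caches $m$ consecutive inputs, which form the sample $\mathcal S$. It then logs the next $n$ embeddings $z_1,\dots,z_n$ without querying. Afterwards $\mathcal C_t=\mathcal S\cup\mathcal H_t$, where the hub set $\mathcal H_t$ starts empty. Define

$$\chi_t(z):=\frac{(f(z,\mathcal H_t)-\rho(z,p_t))_+}D,\qquad a_t:=\sum_{i=1}^n\chi_t(z_i),\qquad q_t:=\frac1{1+e^{-\epsilon(a_t-2\tau)}}.\tag{5}$$

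The input $p_t$ is admitted as a hub with probability $q_t$, until $m$ hubs have been admitted. Here $N=K$. The rule never evicts, and it evaluates $O(K\ln^2T)$ distances per slot.

### 4.3 Comparison to Existing Techniques

Optimistic cost estimates are standard in bandits with knapsacks [17], and shifted queues enforce hard energy constraints in [18]. Admission by marginal gain comes from streaming submodular maximization [13].

The randomization in (5) lets us reuse one short log for all decisions. Its analysis adapts the telescoping privacy argument of Gupta et al. [14] (see [15] for a streaming version) and the passage from stability to generalization in [16]. The volume estimates in Appendix B are classical in quantization [19], and the weights in Appendix E follow the usual Frank–Wolfe schedule [20].

## 5 Performance Analysis

From here on, $T\ge3$, and $O(\cdot)$ hides absolute constants unless stated otherwise.

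**Assumption 1.** The requests are i.i.d. The embeddings lie in a separable metric space of diameter at most $D$, and $\ell_t\in\{1,\dots,\ell_{\max}\}$. We have $g_t,\bar g\in[G_0,G_1]$ with $G_0>0$, and $\mathbb E[g_t\mid p_t,\ell_t]=c(\ell_t)$ for an unknown function $c$.

The embedding and the length may be dependent. Write $\xi=(p,\ell,g)$ for an independent request and $\mu$ for the law of $p$. Let

$$\sigma:=\mathbb E|g-c(\ell)|,\qquad\delta_T:=\kappa D\sqrt{\ell_{\max}(\ln T)/T}.$$

The conditional mean minimizes the squared error, so $\sigma\le\sqrt{h^*}$.

### 5.1 Zero Constraint Violation

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies (3) with each cache rule, and $Q_t\le\bar Q$ for all $t>t_0$.*

*Proof.* If $Q_t\ge G_1\sqrt T$, then $\lambda_t\hat c_t(\ell_t)\ge D$, so $J_t=0$. Otherwise $Q_{t+1}\le Q_t+G_1\le\bar Q$. The queue bound follows by induction. By (4),

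$$\sum_{s=t_0+1}^t(J_sg_s-\bar g)\le Q_{t+1}-\bar Q\le0.$$

Forced queries cost at most $NG_1\le\bar g\lceil\kappa N\rceil$, and this amount accrues in Step 1 before any of them occurs. □

*Remark.* In [1] an empty cache forces a query. To follow that convention, query the first input, keep it until the first admission, and increase $N$ by one. The upper bounds below are unchanged, and (3) holds for $t\ge\kappa$.

### 5.2 Bounded Optimality Gap

For a fixed cache, define

$$L_\lambda(\mathcal C):=\mathbb E_\xi\min\{f(p,\mathcal C),\lambda c(\ell)\},\qquad Y(\mathcal C):=\max_{0\le\lambda\le\Lambda}\{L_\lambda(\mathcal C)-\lambda\bar g\}\in[0,D].$$

The maximand is concave, with right derivative $\mathbb E[c(\ell)\mathbf 1\{f(p,\mathcal C)>\lambda c(\ell)\}]-\bar g$. Let $\lambda(\mathcal C)\in[0,\Lambda]$ be the least point at which this derivative is nonpositive. It is a maximizer, and it cannot increase when items are added to $\mathcal C$.

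By the Neyman–Pearson argument, $Y(\mathcal C)$ is the least loss of a budget-feasible stationary rule that uses $\mathcal C$ and sees $(p,\ell)$. It is attained by thresholding $f/c$ at $\lambda(\mathcal C)$, with ties randomized. To compare with policies that see $g$, we use

$$\min\{f,\lambda g\}\ge\min\{f,\lambda c(\ell)\}-\lambda(c(\ell)-g)_+,\qquad\mathbb E(c(\ell)-g)_+=\sigma/2.\tag{6}$$

The first lemma reduces the analysis to the quality of the caches.

**Lemma 1.** *Under Assumption 1, Algorithm 1 satisfies*

$$y\le\frac1T\sum_{t=t_0+1}^T\mathbb E\,Y(\mathcal C_t)+\frac{Dt_0}T+O(\delta_T).$$

*Proof.* See Appendix A. □

The second lemma limits the value of knowing the future. It uses Kingman's inequality [12]: if $X_1,X_2,\dots$ are i.i.d. with negative mean and finite variance, then

$$\mathbb E\sup_{j\ge0}\sum_{i\le j}X_i\le\frac{\operatorname{Var}X_1}{2|\mathbb EX_1|}.\tag{7}$$

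**Lemma 2.** *Fix $\eta>0$. For each $s$, let $\phi_s\ge0$ be a bounded random function of a request. Suppose that it is independent of $(\xi_t)_{t>s}$ and that $\mathbb E_\xi\phi_s(\xi)\le\eta/2$ almost surely. For an offline policy with cache size $k$, let $\mathcal A_t$ be the set of insertion slots of the items it holds in slot $t$. Then*

$$\frac1T\,\mathbb E\sum_{t=1}^T\sum_{s\in\mathcal A_t}\phi_s(\xi_t)\le\eta k+\frac1{\eta T}\sum_{s=1}^T\mathbb E[\phi_s(\xi)^2].$$

*Proof.* The set $\{t:s\in\mathcal A_t\}$ is empty or is an interval starting at $s+1$. These intervals have total length at most $kT$. Extending the request sequence indefinitely, the double sum is therefore at most

$$\eta kT+\sum_s\sup_{j\ge0}\sum_{t=s+1}^{s+j}(\phi_s(\xi_t)-\eta).$$

Given $\phi_s$, the increments are i.i.d. with mean at most $-\eta/2$. Apply (7). □

#### 5.2.1 Uniform Inputs and Equal Cache Sizes

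**Assumption 2** (the model of [1]). The embedding is uniform on $[-R,R]^d$ and independent of $(\ell,g)$. The distance is Euclidean and $D=2R\sqrt d$.

Let $r_K$ be the radius of a ball of volume $(2R)^d/K$. The volume of the unit ball lies between $(2/\sqrt d)^d$ and $(2\pi e/d)^{d/2}$, so

$$\frac{DK^{-1/d}}5\le r_K\le\frac{DK^{-1/d}}2.\tag{8}$$

Put $\beta_K:=\min\{4,12dr_K/R\}$, which tends to zero as $K\to\infty$. Let

$$\psi_c:=\max_{0\le\lambda\le1/G_0}\{\mathbb E\min\{1,\lambda c(\ell)\}-\lambda\bar g\},$$

and define $\psi_g$ in the same way with $g$ in place of $c(\ell)$. These are the smallest fractions of requests that must go unqueried when the mean cost or the exact cost is known. Jensen's inequality and (6) give $0\le\psi_c-\psi_g\le\sigma/(2G_0)$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with Rule A satisfies*

$$y\le\min\{y_{\rm st},y_{\rm off}(K)\}+r_K\Big(\frac3{d+1}+\beta_K+\psi_c-\psi_g\Big)+O\Big(\frac{\kappa DK}T+\delta_T\Big).$$

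*Proof.* See Appendix B. □

*Remark.* When $K^{1/d}\ge12d^{3/2}(d+1)$, the cache term $r_K(3/(d+1)+\beta_K)$ is at most $4RK^{-1/d}/\sqrt d$. The corresponding term in the proof of (1) has order $R\sqrt d\,(\log K/K)^{1/d}$. The noise term now carries the factor $r_K$, and the rate in $T$ improves from $T^{-1/4}$ to $\sqrt{(\ln T)/T}$.

#### 5.2.2 Vanishing Gap to the Stationary Benchmark

**Theorem 3.** *Let Assumption 1 hold in $[-R,R]^d$, with Euclidean distance, $D=2R\sqrt d$ and $d\ge3$. Suppose that the density of $p$ is between $1/b$ and $b$ times the uniform density. Then Algorithm 1 with Rule B satisfies*

$$y\le y_{\rm st}+\frac{\Lambda\sigma}2+O\left(\frac{Db^{3/d}K^{1/d}}{T^{2/d}}+\kappa D\Big(\frac{(Kd+\ell_{\max})\ln T}T\Big)^{1/3}\right).$$

*Proof.* See Appendix C. □

*Remark.* If $\sigma=0$, the gap tends to zero for every fixed $K$, so both persistent terms of (1) disappear. For $d\ge7$ the rate is $T^{-2/d}$.

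#### 5.2.3 Arbitrary Input Distributions

Define the normalized gain of an item $x$ by

$$v(x\mid\mathcal H):=\mathbb E_\xi(f(p,\mathcal H)-\rho(p,x))_+/D.$$

We first show that Rule C overlooks no item with a large gain.

**Lemma 3.** *Let Assumption 1 hold, $m\le T$ and $\theta:=10/m$. Run (5) on $T$ requests with no limit on the number of hubs. With probability at least $1-7/T^2$, at most $m$ requests are admitted and every rejected request has $v(p_t\mid\mathcal H_t)\le\theta$.*

*Proof.* See Appendix D. □

**Theorem 4.** *Under Assumption 1 alone, Algorithm 1 with Rule C satisfies, for every $k\ge1$,*

$$y\le y_{\rm any}(k)+\frac{\Lambda\sigma}2+O\left(D\,\frac{k+\ln(\kappa K)}K+D\,\frac{K(\kappa+\ln^2T)}T+\delta_T\right).$$

*Proof.* See Appendix E. □

**Corollary 1.** *Let Assumption 1 hold with $\sigma=0$, and let $K\ge2$.*

*(a) For $k\le\min\{K,T\}$, running Rule C on $\min\{K,\lceil\sqrt{kT}\rceil\}$ entries gives*

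$$y-y_{\rm any}(k)\le O\big(D(k/K+\sqrt{k/T})\ln^2T\big),$$

*where the constant depends only on $\kappa$ and $\ell_{\max}$.*

*(b) For every fixed distribution and fixed $k,K$, Rule C gives*

$$\limsup_{T\to\infty}\,(y-y_{\rm off}(k))\le O\big(D(k+\ln(\kappa K))/K\big).$$

*Proof.* Part (a) follows by substitution. For (b), take an offline policy that is feasible for **P1** at some horizon $T_0$, with loss $y_0$. At horizon $T$, wait for $\lceil T^{2/3}\rceil$ slots and then run this policy on successive blocks of length $T_0$. Stop querying permanently if a query would violate (3).

The block costs are i.i.d. and bounded, with mean at most $\bar gT_0$. By Kolmogorov's maximal inequality, the probability of stopping tends to zero. Hence $\limsup_Ty_{\rm any}(k)\le y_0$, and so $\limsup_Ty_{\rm any}(k)\le\inf_Ty_{\rm off}(k)$. Now apply Theorem 4. □

### 5.3 Lower Bounds on the Optimality Gap

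**Theorem 5.** *There are absolute constants $\alpha,A_0>0$ such that the following hold for every online policy that has cache size $K$ and is feasible for **P1**, even if it knows the distribution.*

*(a) Under Assumptions 1 and 2,*

$$y-y_{\rm off}(K)\ge r_K\Big(\psi_c-\psi_g-\frac1{d+1}-\beta_K\Big)-O\Big(\frac{\kappa DK}T\Big).$$

*If $g\equiv1$, $\bar g=1-2^{-15}$, $r_K\le R/(2d)$ and $T\ge1024K$, then $y-y_{\rm off}(K)\ge\alpha r_K/d$.*

*(b) Under Assumption 2 with $K=1$, $d\ge6$, $g\equiv1$ and $\bar g=\Pr(\|p\|>\sqrt5R)$, we have $y-y_{\rm st}\ge\alpha_dRT^{-2/d}$, where $\alpha_d>0$ depends only on $d$.*

*(c) For $1\le k\le K$ and $T\ge A_0k$, there is a distribution on a finite Euclidean set of diameter $1$, not depending on the policy, such that with $g\equiv1$ and $\bar g=1/4$,*

$$y-y_{\rm any}(k)\ge\alpha\big(k/K+\sqrt{k/T}\big).$$

*Proof.* See Appendix F. □

### 5.4 Further Discussion

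For large $K$, Theorem 5a shows that both the $r_K/d$ term and the noise term of Theorem 2 are necessary against the offline benchmark. Theorem 5c with $k=K$ shows that no distribution-free bound can vanish at equal cache sizes.

Nevertheless, for any one instance only a few sizes are bad, as in Young's loose competitiveness [9]. Monotonicity gives

$$\sum_{j\ge i}\big[y_{\rm any}(2^{j-i})-y_{\rm any}(2^j)\big]\le iD.$$

Hence, for all but $i2^i$ of the sizes $K=2^j$ with $j\ge i\ge1$, Theorem 4 holds against $y_{\rm any}(K)$ with $k/K$ replaced by $2^{-i}$.

The results have several limitations. Theorems 2 and 3 are sharp only when $K$ or $T$ is at least exponential in $d$, whereas Theorem 4 has no such requirement. We give no efficient method for the optimization in Rule B. Rule C stores $O(K\ln^2T)$ embeddings, without outputs, in addition to its cache. We prove no convergence rate in Corollary 1b.

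## 6 Conclusion

We have sharpened the guarantee for budgeted LLM inference with a similarity cache and eliminated constraint violation. For uniform inputs, the cache term can be removed against stationary policies when $d\ge3$. Against offline policies, its optimal order for large $K$ is $RK^{-1/d}/\sqrt d$. For arbitrary i.i.d. inputs and noiseless costs, samples and hubs attain the minimax gap to a smaller offline cache under an anytime budget, up to logarithms. Removing these logarithms and treating dependent requests remain open.

## References

[1] S. Wang, J. B. Perazzone, C. Liu, and K. Chan, "Resource-constrained LLM inference in edge computing systems with provable guarantees," manuscript (version with the stationary benchmark).

[2] ——, "Resource-constrained LLM inference in edge computing systems with provable guarantees," arXiv:2612.23325, 2026.

[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

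[4] F. Chierichetti, R. Kumar, and S. Vassilvitskii, "Similarity caching," in *PODS*, 2009.

[5] G. Neglia, M. Garetto, and E. Leonardi, "Similarity caching: Theory and algorithms," *IEEE/ACM Trans. Netw.*, vol. 30, no. 2, 2022.

[6] X. Liu *et al.*, "Semantic caching for low-cost LLM serving: From offline learning to online adaptation," arXiv:2508.07675, 2025.

[7] B. Atalar *et al.*, "Continuous semantic caching for low-cost LLM serving," arXiv:2604.20021, 2026.

[8] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, vol. 28, no. 2, 1985.

[9] N. E. Young, "On-line file caching," *Algorithmica*, vol. 33, 2002.

[10] D. S. Berger, N. Beckmann, and M. Harchol-Balter, "Practical bounds on optimal caching with variable object sizes," arXiv:1711.03709, 2017.

[11] S. Chawla and D. Christou, "Stochastic weighted caching with per-request predictions," arXiv:2610.16045, 2026.

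[12] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[13] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, "Streaming submodular maximization: Massive data summarization on the fly," in *KDD*, 2014.

[14] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar, "Differentially private combinatorial optimization," in *SODA*, 2010.

[15] A. Chaturvedi, H. L. Nguyen, and T. Nguyen, "Streaming submodular maximization with differential privacy," arXiv:2210.14315, 2022.

[16] R. Bassily *et al.*, "Algorithmic stability for adaptive data analysis," in *STOC*, 2016.

[17] S. Agrawal and N. R. Devanur, "Linear contextual bandits with knapsacks," arXiv:1507.06738, 2015.

[18] L. Huang and M. J. Neely, "Utility optimal scheduling in energy-harvesting networks," *IEEE/ACM Trans. Netw.*, vol. 21, no. 4, 2013.

[19] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

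[20] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *ICML*, 2013.

## Appendix A: Proof of Lemma 1

We may assume $\ell_{\max}\le T$, since $y\le D$. The first $t_0$ slots lose at most $Dt_0$. For $t>t_0$, abbreviate $f_t=f(p_t,\mathcal C_t)$, $c_t=c(\ell_t)$ and $\hat c_t=\hat c_t(\ell_t)$.

By (4), $(1-J_t)f_t+\lambda_tJ_t\hat c_t=\min\{f_t,\lambda_t\hat c_t\}$. Since $\mathbb 1_t\ge J_t$,

$$(1-\mathbb 1_t)f_t\le\big[\min\{f_t,\lambda_tc_t\}-\lambda_t\bar g\big]-\lambda_t(J_tc_t-\bar g)+\lambda_te_t,$$

where $e_t:=J_t(c_t-\hat c_t)+(\hat c_t-c_t)_+\le G_1$.

Given the past, the bracket has mean $L_{\lambda_t}(\mathcal C_t)-\lambda_t\bar g\le Y(\mathcal C_t)$. This also holds if $\lambda_t>\Lambda$, because $L_\lambda$ is constant beyond $\Lambda$.

In the second term we may replace $c_t$ by $g_t$ in expectation. Summing $Q_{t+1}^2\le Q_t^2+2Q_t(J_tg_t-\bar g)+G_1^2$ gives

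$$-\sum_t\lambda_t(J_tg_t-\bar g)\le\frac{\bar Q^2+TG_1^2}{2V}=O(\kappa D\sqrt T).$$

For each length, the centered costs of the controller's successive queries are martingale differences in an interval of length at most $G_1$. Apply the Azuma–Hoeffding inequality with a union bound over lengths and counts $j\le T$. Except with probability $2\ell_{\max}/T$, every average of $j$ costs is within $G_1\sqrt{(\ln T)/j}$ of its mean.

On this event $\hat c_t\le c_t$, and Cauchy–Schwarz over the lengths gives

$$\sum_te_t\le G_1\big(\ell_{\max}+4\sqrt{\ell_{\max}T\ln T}\big).$$

The exceptional event adds at most $2G_1\ell_{\max}$ in expectation. Finally, $\lambda_t\le2\Lambda$ by Theorem 1, and $\Lambda G_1=\kappa D$. □

## Appendix B: Proof of Theorem 2

*The benchmarks.* Every ball satisfies

$$\mu(B(x,r))\le(r/r_K)^d/K.\tag{9}$$

For $\phi_x(p):=(1-\|p-x\|/r_K)_+$, it follows that

$$\mathbb E\phi_x\le\int_0^1\frac{u^d}K\,\mathrm du=\frac1{K(d+1)},\qquad\mathbb E\phi_x^2\le\int_0^1\frac{2(1-u)u^d}K\,\mathrm du=\frac2{K(d+1)(d+2)}.\tag{10}$$

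Since $1-\mathbb 1_t+\lambda\mathbb 1_tg_t\ge\min\{1,\lambda g_t\}$, every feasible policy leaves an expected fraction of at least $\psi_g$ of the requests unqueried. Moreover,

$$(1-\mathbb 1_t)f(p_t,\mathcal C_t)\ge r_K(1-\mathbb 1_t)-r_K\sum_{x\in\mathcal C_t}\phi_x(p_t).$$

For a fixed cache, the last sum has mean at most $1/(d+1)$. For an offline policy, apply Lemma 2 to the functions $\phi_{p_s}$ with $\eta=2/(K(d+1))$. The time-averaged mean of the sum is then at most $2/(d+1)+1/(d+2)$. Thus

$$\min\{y_{\rm st},y_{\rm off}(K)\}\ge r_K\Big(\psi_g-\frac3{d+1}\Big).\tag{11}$$

*The algorithm.* Let $\mathcal S$ be the sampled cache and $\bar f:=\mathbb E_\xi f(p,\mathcal S)$. Independence of $p$ and $\ell$, together with Jensen's inequality, gives $L_\lambda(\mathcal S)\le\mathbb E_\xi\min\{\bar f,\lambda c(\ell)\}$. Hence $Y(\mathcal S)\le\psi_c\bar f$. We claim that

$$\mathbb E\bar f\le\int_0^D\mathbb E\,e^{-K\mu(B(p,r))}\,\mathrm dr\le r_K(1+\beta_K).\tag{12}$$

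The first inequality follows from $(1-u)^K\le e^{-Ku}$. For the second, shrinking the cube towards any of its points $x$ shows that

$$\mu(B(x,r))\ge(r/D)^d\qquad(r\le D).\tag{13}$$

The integral is therefore at most $DK^{-1/d}\le5r_K$, which settles the case $\beta_K=4$.

Otherwise $r_K<R/3$. For $r\le R$, the ball $B(p,r)$ lies inside the cube except with probability $dr/R$, and one of its orthants always does. So the integral is at most

$$\int_0^\infty e^{-(r/r_K)^d}\mathrm dr+\frac dR\int_0^\infty re^{-(r/(2r_K))^d}\mathrm dr+De^{-(R/(2r_K))^d}\le r_K+\frac{4dr_K^2}R+\frac{8\sqrt d\,r_K^2}R.$$

Here we used $\Gamma(1+1/d)\le1$, $\Gamma(1+2/d)\le2$ and $e^{-u}\le u^{-2}$. This proves (12).

As $\psi_c\le1$, we get $\mathbb EY(\mathcal S)\le r_K(\psi_c+\beta_K)$. Combine this with (11) and Lemma 1, where $t_0=O(\kappa K)$. □

## Appendix C: Proof of Theorem 3

We may assume $W\le T$. Let $Y^*$ be the infimum of $Y$ over caches of size at most $K$ in the cube. Projecting a cache onto the cube increases no distance to an input, so weak duality and (6) give $Y^*\le y_{\rm st}+\Lambda\sigma/2$.

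*The targets.* By projection onto the convex hull of the warm-up inputs, $\hat{\mathcal C}$ minimizes $\hat Y$ over all caches in the cube.

A grid of $(n+1)^{Kd+1}$ pairs $(\mathcal C,\lambda)$ approximates every function $\min\{f(p,\mathcal C),\lambda c(\ell)\}$ uniformly within $O(\kappa D/n)$. By Hoeffding's inequality and a union bound, the expected largest deviation between the empirical and true means of these functions is $O(\kappa D\sqrt{Kd(\ln T)/n})$.

If length $\ell$ occurs $n_\ell$ times in the warm-up, replacing $c$ by $\tilde c$ adds at most

$$\frac\Lambda n\,\mathbb E\sum_\ell G_1\sqrt{n_\ell}\le\kappa D\sqrt{\ell_{\max}/n}$$

to this deviation. Hence

$$\mathbb EY(\hat{\mathcal C})-Y^*=O(\kappa D\sqrt{W/n}).\tag{14}$$

*The displacement.* Condition on the warm-up. Let $\zeta(p,\ell)$ be the probability that the optimal stationary rule for $\hat{\mathcal C}$ uses the cache, and let $i(p)$ index the target nearest to $p$. For $u=(u_1,\dots,u_K)$, put

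$$F(u):=\mathbb E_\xi\big[\zeta(p,\ell)\,\|p-x_{i(p)}-u_{i(p)}\|\big].$$

Then $F(0)=Y(\hat{\mathcal C})$. The rule $\zeta$ remains feasible with any cache. Therefore $F(u)\ge Y^*$ for all $u$, using projection if a point leaves the cube. If the occupants in slot $t$ are $x_i+u_i$, then also $Y(\mathcal C_t)\le F(u)$.

For vectors $a\ne0$ and $w$,

$$\|a+w\|+\|a-w\|\le2\sqrt{\|a\|^2+\|w\|^2}\le2\|a\|+\frac{\|w\|^2}{\|a\|}.$$

Applying this to $F(u)+F(-u)$ and using $F(-u)\ge Y^*$ yields

$$Y(\mathcal C_t)-Y^*\le2\big(Y(\hat{\mathcal C})-Y^*\big)+\mathbb E_\xi\frac{\|u_{i(p)}\|^2}{f(p,\hat{\mathcal C})}.\tag{15}$$

After $j\ge1$ tracking slots, $\|u_i\|$ is at most the larger of $D/T$ and twice the distance from $x_i$ to the nearest of those $j$ inputs. By (13) and the density bound, that distance exceeds $r$ with probability at most $e^{-j(r/D)^d/b}$. Thus $\mathbb E\|u_i\|^2\le5D^2(b/j)^{2/d}$.

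By (8), (9) and the density bound,

$$\mathbb E_\xi\frac1{f(p,\hat{\mathcal C})}\le\int_0^\infty\frac{\min\{1,b(r/r_K)^d\}}{r^2}\,\mathrm dr=\frac d{d-1}\cdot\frac{b^{1/d}}{r_K}\le\frac{8(bK)^{1/d}}D.$$

Since $u$ is independent of $\xi$, the last term of (15) has mean at most $40Db^{3/d}K^{1/d}j^{-2/d}$. For $d\ge3$, we have $\sum_{j\le T}j^{-2/d}\le3T^{1-2/d}$.

Insert these bounds and (14) into Lemma 1. We have $t_0=O(\kappa n)$, and the first tracking slot contributes at most $D/T$. Each of $n/T$, $\sqrt{W/n}$ and $\delta_T/(\kappa D)$ is $O((W/T)^{1/3})$. □

## Appendix D: Proof of Lemma 3

We use the following fact here and in Appendix E. If $X_j\in[0,1]$ is an adapted sequence with conditional means $\bar X_j$, then

$$\mathbb E\exp\sum_j(\bar X_j/2-X_j)\le1.\tag{16}$$

It follows by successive conditioning from $e^{-x}\le1-x/2$ on $[0,1]$.

Let $I_t$ indicate admission. The gains at any point $z$ telescope, so

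$$\sum_tI_t\chi_t(z)\le1.\tag{17}$$

Since $\epsilon\tau\ge4\ln T$, a score $a_t\le\tau$ leads to admission with probability at most $T^{-4}$. Likewise, a score $a_t\ge3\tau$ leads to rejection with probability at most $T^{-4}$. By (17), the admitted scores sum to at most $n=m\tau$. So there are at most $m$ admissions, except with probability $T^{-3}$.

Let $\mathcal E$ be the event that some rejected request has $v(p_t\mid\mathcal H_t)>\theta$, and let $t^*$ be the first such slot. Both are functions of the transcript $(p_t,I_t)_{t\le T}$.

Draw one more independent point $z\sim\mu$. Let $P$ be the joint law of the log, $z$ and the transcript. Let $P'$ be the corresponding law when each score is replaced by $a_t':=a_t+\chi_t(z)$. From (5),

$$\frac{\mathrm dP'}{\mathrm dP}=\prod_t\frac{e^{\epsilon I_t\chi_t(z)}}{1+q_t(e^{\epsilon\chi_t(z)}-1)}.$$

Put $Z:=\sum_tq_t\chi_t(z)$. By (17) and the inequality $e^x-1\le2x$ on $[0,1]$,

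$$e^{-2\epsilon Z}\le\frac{\mathrm dP'}{\mathrm dP}\le e^\epsilon.\tag{18}$$

Under $P$, apply (16) to $I_t\chi_t(z)$, conditionally on the log, $z$ and all the requests. Together with (17), this gives $\mathbb E_Pe^{Z/2}\le e$, so $P(Z>6\ln T)\le eT^{-3}$. When $Z\le6\ln T$, the left side of (18) is at least $1/e$.

Let $\Psi:=\mathbf 1_{\mathcal E}\,\chi_{t^*}(z)\in[0,1]$. Under $P$, the point $z$ is independent of the transcript. Therefore

$$\theta P(\mathcal E)\le\mathbb E_P\Psi\le e\,\mathbb E_{P'}\Psi+eT^{-3}.$$

Under $P'$, the transcript depends symmetrically on $z_1,\dots,z_n,z$. Since slot $t^*$ is a rejection,

$$\mathbb E_{P'}\Psi=\mathbb E_{P'}\Big[\mathbf 1_{\mathcal E}\frac{a'_{t^*}}{n+1}\Big]\le\frac3mP'(\mathcal E)+T^{-3}\le\frac{3e^\epsilon}mP(\mathcal E)+T^{-3}.$$

As $e^{1+\epsilon}\le3$, we obtain $\frac{10}mP(\mathcal E)\le\frac9mP(\mathcal E)+6T^{-3}$. Hence $P(\mathcal E)\le6mT^{-3}\le6T^{-2}$. □

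## Appendix E: Proof of Theorem 4

Rescale so that $D=1$. We may assume $19\le m\le T$, since otherwise the bound is trivial.

Renumber the slots after the warm-up from $1$, extend them to $T$ slots, and remove the limit on the number of hubs. Since $0\le Y\le1$, Lemmas 1 and 3 give

$$y\le\frac1T\sum_{t=1}^T\mathbb EY(\mathcal H_t\cup\mathcal S)+O\Big(\frac{K(\kappa+\ln^2T)}T+\delta_T\Big).\tag{19}$$

Run any offline policy that has cache size $k$ and satisfies (3) on these $T$ i.i.d. requests. Denote its decisions, caches and loss by $\mathbb 1_t^*$, $\mathcal C_t^*$ and $y^*$.

Write $\mathcal S=\{x_1,\dots,x_m\}$ in arrival order, and let $\mathcal S_j$ consist of its first $j$ items. The process $(\mathcal H_t)$ is independent of $\mathcal S$.

*Step 1: decreasing prices.* Let $\pi_t$ be $\lambda(\mathcal H_t\cup\mathcal S)$ rounded down to a multiple of $1/(mG_1)$. These prices are determined before slot $t$ and are nonincreasing. They lie in a fixed grid of at most $\kappa m+1$ values, and

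$$Y(\mathcal H_t\cup\mathcal S)\le L_{\pi_t}(\mathcal H_t\cup\mathcal S)-\pi_t\bar g+1/m.$$

By (3) and summation by parts, $\sum_t\pi_t(\mathbb 1_t^*g_t-\bar g)\le0$ almost surely. The total offline loss is therefore at least

$$\sum_t\big[\min\{f(p_t,\mathcal C_t^*),\pi_tg_t\}-\pi_t\bar g\big].$$

Define $F_t(\xi,\mathcal C):=\min\{f(p,\mathcal C),\pi_tc(\ell)\}$ and

$$\Delta_j:=\frac1T\sum_t\mathbb E\big[F_t(\xi_t,\mathcal H_t\cup\mathcal S_j)-F_t(\xi_t,\mathcal C_t^*)\big]-\frac7{T^2}.$$

Using (6), we obtain

$$\frac1T\sum_t\mathbb EY(\mathcal H_t\cup\mathcal S)\le y^*+\frac{\Lambda\sigma}2+\frac1m+\frac7{T^2}+\Delta_m.\tag{20}$$

*Step 2: a large offline advantage implies a large gain from one more sample.* Define

$$\gamma_\lambda(x;\mathcal H,\mathcal S_j):=\big[L_\lambda(\mathcal H\cup\mathcal S_j)-L_\lambda(\mathcal H\cup\mathcal S_j\cup\{x\})\big]\,\mathbf 1\{v(x\mid\mathcal H)\le\theta\}.$$

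The bracket is at most $v(x\mid\mathcal H)$, so $0\le\gamma_\lambda\le\theta$. Let

$$\bar\gamma_j:=\frac1T\sum_t\mathbb E\int\gamma_{\pi_t}(x;\mathcal H_t,\mathcal S_j)\,\mu(\mathrm dx).$$

Suppose that the difference inside $\Delta_j$ is positive in slot $t$. Then $F_t(\xi_t,\mathcal C_t^*)=\rho(p_t,p_s)$ for some $s\in\mathcal A_t$, and $p_s\notin\mathcal H_t$. So $p_s$ was rejected.

We have $\pi_t\le\pi_s$ and $\mathcal H_t\supseteq\mathcal H_s$. On the event of Lemma 3, the difference is therefore at most $\phi_s(\xi_t)$, where

$$\phi_s(\xi):=\big(F_s(\xi,\mathcal H_s\cup\mathcal S_j)-\rho(p,p_s)\big)_+\,\mathbf 1\{v(p_s\mid\mathcal H_s)\le\theta\}.$$

Outside that event the difference is at most $1$, which the term $7/T^2$ covers.

The function $\phi_s$ is independent of later requests and takes values in $[0,1]$. Its mean over $\xi$ is $\gamma_{\pi_s}(p_s;\mathcal H_s,\mathcal S_j)\le\theta$. Since $p_s$ is independent of $(\pi_s,\mathcal H_s,\mathcal S)$, we have $\frac1T\sum_s\mathbb E[\phi_s(\xi)^2]\le\bar\gamma_j$. Lemma 2 now gives

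$$\Delta_j\le\eta k+\bar\gamma_j/\eta\qquad\text{for all }\eta\ge2\theta.\tag{21}$$

*Step 3: the sample realizes these gains at all prices.* Fix weights $w_0,\dots,w_{m-1}\in[0,1]$ and a slot $t$, and condition on $\mathcal H_t$. For each grid value $\lambda$, apply (16) to

$$X_j=w_j\,\gamma_\lambda(x_{j+1};\mathcal H_t,\mathcal S_j)/\theta,\qquad0\le j<m.$$

Summing over the grid and using Jensen's inequality gives

$$\mathbb E\max_\lambda\sum_j(\bar X_j/2-X_j)\le\ln(\kappa m+1).$$

This bound applies at $\lambda=\pi_t$, even though $\pi_t$ depends on $\mathcal S$. Dropping the indicator in $\gamma$ also shows that

$$\frac1T\sum_t\mathbb E\,\gamma_{\pi_t}(x_{j+1};\mathcal H_t,\mathcal S_j)\le\Delta_j-\Delta_{j+1}.$$

Consequently,

$$\sum_{j<m}w_j\bar\gamma_j\le2\sum_{j<m}w_j(\Delta_j-\Delta_{j+1})+2\theta\ln(\kappa m+1).\tag{22}$$

*Step 4: combining the inequalities.* Take

$$w_j:=\binom{j+20}{20}\Big/\binom{m+19}{20},\qquad w_{-1}:=0,\qquad\eta_j:=\frac{40}{j+20}.$$

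Then $w_{m-1}=1$ and $w_j\eta_j=2(w_j-w_{j-1})$. For $j<m$ we have $\eta_j\ge20/m=2\theta$. Also $w_j\le((j+20)/(m+19))^2$, so $\sum_{j<m}w_j\eta_j^2\le1600/m$.

By (21), $\bar\gamma_j\ge\eta_j\Delta_j-\eta_j^2k$. Thus the left side of (22) is at least

$$2\sum_{j<m}(w_j-w_{j-1})\Delta_j-\frac{1600k}m.$$

By summation by parts, its right side equals

$$2\sum_{j<m}(w_j-w_{j-1})\Delta_j-2\Delta_m+2\theta\ln(\kappa m+1).$$

Hence $\Delta_m\le(800k+10\ln(\kappa m+1))/m$. Substitute this into (20) and (19), and take the infimum over offline policies. □

## Appendix F: Proof of Theorem 5

For an online policy, $\mathcal C_t$ is independent of $\xi_t$ and $\mathbb E[\mathbb 1_tg_t]=\mathbb E[\mathbb 1_tc(\ell_t)]$. Adding $\lambda\ge0$ times the constraint in (2) to the objective gives

$$y\ge\frac1T\sum_t\mathbb EL_\lambda(\mathcal C_t)-\lambda\bar g.\tag{23}$$

### F.1 An Offline Construction

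Consider a symmetric relation on embeddings. Suppose that the set related to $p$ always has mass at most $\nu$, and has mass exactly $\nu$ with probability at least $1/2$. Assume $k\nu\le1$, and let $M:=\lfloor\sqrt{k/\nu}\rfloor$.

In a block of $2M$ requests, let $X$ count the second-half requests that are related to some first-half request. An offline policy can *match* $\min\{X,k\}$ of them, by querying and holding one first-half *partner* for each.

Given the first half, $X$ is binomial with parameters $M$ and some $q\le M\nu$, so $Mq\le k$. Since $\min\{X,k\}\ge k(1-(1-1/k)^X)$, its conditional mean is at least $k(1-e^{-Mq/k})\ge Mq/2$. Also $\mathbb Eq\ge\frac12(1-(1-\nu)^M)\ge M\nu/4$. Thus

$$\frac{\mathbb E\min\{X,k\}}{2M}\ge\frac{M\nu}{16}\ge\frac{\sqrt{k\nu}}{32}.\tag{24}$$

### F.2 Part (a)

By (10), every cache of size at most $K$ satisfies

$$L_{\lambda r_K}(\mathcal C)\ge r_K\Big(\mathbb E\min\{1,\lambda c(\ell)\}-\frac1{d+1}\Big).$$

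So (23) gives $y\ge r_K(\psi_c-1/(d+1))$. An offline policy can run Steps 1 and 2 with Rule A, and then query by a randomized threshold on $g_t$ alone, leaving a fraction $\psi_g$ unqueried. By (12), its loss is at most $r_K(\psi_g+\beta_K)+O(\kappa DK/T)$. This proves the first claim.

For the second claim, put $\psi=2^{-15}$, $r_1=r_K\psi^{1/d}$ and $r=r_18^{-1/d}$. By (9), $L_{r_1}(\mathcal C)\ge r_1(1-\psi/(d+1))$. Hence (23) gives $y\ge\psi r_1d/(d+1)$.

Relate two points when their distance is at most $r$. Since $r\le R/(2d)$, Section F.1 applies with $k=K$, $K\nu=2^{-18}$ and $M=512K$. Complete blocks cover at least $T/2$ slots, so (24) provides at least $\psi T$ matches in expectation.

Thin the matches at random until their expected number is exactly $\psi T$, and query all other requests. This policy is feasible and has loss at most $\psi r$. The gap is therefore at least

$$\psi r_1\Big(\frac d{d+1}-8^{-1/d}\Big)\ge\psi r_1(e^{-1/d}-e^{-2/d})\ge\frac{\psi^2r_K}{e^2d}.$$

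### F.3 Part (b)

Let $\lambda=\sqrt5R$. The budget is positive because $d\ge6$. Caching the origin and querying when $\|p\|>\lambda$ gives $y_{\rm st}\le L_\lambda(\{0\})-\lambda\bar g$.

Consider one coordinate $a\in[0,R]$ of a cached point $x$. Condition on the other coordinates of $p$, and let $s$ be the distance between $p$ and $x$ in those coordinates. With $\varphi(u):=\min\{\sqrt{s^2+u^2},\lambda\}$, the conditional value of $L_\lambda(\{x\})$ and its derivative are

$$\Phi(a)=\frac1{2R}\int_{-R}^R\varphi(u-a)\,\mathrm du,\qquad\Phi'(a)=\frac{\varphi(R+a)-\varphi(R-a)}{2R}\ge0.$$

By symmetry, $L_\lambda(\{x\})$ does not increase if we set all coordinates of $x$ to zero except one of largest magnitude.

After this change, $s\le R$ has a positive probability that depends only on $d$. On that event the truncation at $\lambda$ is inactive, and $\Phi'(a)\ge a/(\sqrt5R)$. Hence, for some $\alpha_d'>0$,

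$$L_\lambda(\{x\})-L_\lambda(\{0\})\ge\alpha_d'\|x\|_\infty^2/R.$$

With probability at least $1/2$, all $T$ inputs have $\|p_t\|_\infty>R(2T)^{-1/d}$. The online cache holds one of them or is empty, and an empty cache is no better than any single input. The claim follows from (23).

### F.4 Part (c)

Let $n_0:=\min\{2T,\lceil A_1K^2/k\rceil\}$, where $A_1$ is a large constant. Take orthonormal vectors $e_0,e_i,e_i'$. There are $n_0$ *recurring* points $(\sqrt7e_0+3e_i)/(4\sqrt2)$ and $T^2$ *isolated* points $e_i'/\sqrt2$.

Distinct recurring points are at distance $3/4$, and all other distinct pairs are at distance $1$. Each class has probability $1/2$, and a request is uniform within its class.

Call $(1-\mathbb 1_t)f(p_t,\mathcal C_t)+\mathbb 1_t$ the *charge* of slot $t$. The total loss equals the total charge minus the number of queries.

*Online policies.* An isolated request has charge $1$ unless it has appeared before, and the expected number of such repeats is at most $1$. A recurring request has charge at least

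$$\tfrac34+\tfrac14\mathbb 1_t-\tfrac34\mathbf 1\{p_t\in\mathcal C_t\}.$$

Let $U$ be the number of queried recurring requests. The cache never holds more than $\min\{K,U\}$ recurring points. So the expected total charge is at least

$$\frac{7T}8-1+\frac{\mathbb EU}4-\frac{3T}{8n_0}\,\mathbb E\min\{K,U\}.$$

If $n_0=2T$, the last two terms have a nonnegative sum. The expected number of queries is at most $T/4$, so in all cases

$$y\ge\frac58-\frac1T-\frac K{n_0}\mathbf 1\{n_0<2T\}.\tag{25}$$

*An offline policy.* Relate each recurring point only to itself, so that $\nu=1/(2n_0)$. For large $A_0$ and $A_1$, we have $4k\le M\le T/8$. Use Section F.1 in every complete block except the first. These blocks cover at least $T/2$ slots, so the expected number of matches is at least $T\sqrt{k/n_0}/100$.

Also query and cache the first recurring request that arrives in a slot $t\ge4$. Evict only to make room, and never evict a partner of the current block. From that first insertion on, the cache always contains a recurring point.

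These planned queries satisfy (3). Block $1$ contains at most one, in a slot $t\ge4$. Through block $j\ge2$ there are at most $1+(j-1)k\le(j-1)M/2$, which is the budget accrued before that block.

Each match saves a charge of $3/4$, and each partner adds $1/4$. There are no more partners than matches. Hence the expected total charge is at most

$$\frac{7T}8+1-\frac T{200}\sqrt{\frac k{n_0}}.$$

Now add a maximal set of queries on isolated requests subject to (3), without caching them. This does not change the charge.

Let $t'\ge0$ be the last time at which the number of queries so far equals $\lfloor t'/4\rfloor$. By maximality, every isolated request after $t'$ is queried. The total number of queries is therefore at least

$$\frac T4-1-\max_{0\le s\le T}\sum_{t=s+1}^T\Big(\frac14-\mathbf 1\{p_t\text{ is isolated}\}\Big).$$

By (7), applied backwards in time, the maximum has mean at most $1/2$. It follows that

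$$y_{\rm any}(k)\le\frac58+\frac3T-\frac1{200}\sqrt{\frac k{n_0}}.\tag{26}$$

If $n_0<2T$, then $K/n_0\le A_1^{-1/2}\sqrt{k/n_0}$. In all cases, $1/T\le(2/A_0)^{1/2}\sqrt{k/n_0}$. For large enough constants, (25) and (26) give

$$y-y_{\rm any}(k)\ge\frac1{400}\sqrt{\frac k{n_0}}\ge\frac1{400}\max\left\{\sqrt{\frac k{2T}},\ \frac k{K\sqrt{2A_1}}\right\}.\qquad\square$$
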